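# A Short Proof That Optimal Univariate Microaggregation Yields Connected Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**—Microaggregation partitions a data set into groups of at least $k$ records and publishes the group averages. Domingo-Ferrer and Mateo-Sanz proved that, for univariate data, a partition minimizing the within-groups sum of squares consists of connected groups. This paper gives a short proof of their theorem which covers every $k$, every optimal partition, and repeated data values. Earlier exchange proofs must weigh the effect of an exchange on one group against its effect on another. Here the origin is first moved to the average of one of the two groups. Both effects then have the same sign, so neither has to be computed. The only formula needed is the textbook expression for a sum of squared deviations.

**Index Terms**—Microaggregation, statistical disclosure control, size-constrained clustering, sum of squares, connected groups.

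## 1 INTRODUCTION

A statistical office can protect numerical records by collecting them into groups of size at least $k$ and releasing each group's average in place of its members. The grouping should lose as little information as possible, with loss measured by the within-groups sum of squares.

For univariate data, Domingo-Ferrer and Mateo-Sanz [4, Theorem 1] showed that the groups of an optimal solution are *connected*: no group skips over a data value. This extends a result of Fisher [5] on grouping without size constraints, and it underlies the exact algorithms of [6] and [9]. Without size constraints, one can argue by sending each element to the nearest group average. In microaggregation, that move may leave a group too small.

Known arguments that respect group sizes fall into three families:

- **Reduction to two groups:** The proof in [4] settles the two-group problem by a case analysis of two parabolas. It then shows that optimality survives the removal of a group. Stamm and Schaub [9] use induction on the number of groups to obtain an ordered optimum for several loss functions. See also [2] for the two-group problem.
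- **Convexity:** For fixed group sizes, the loss is a concave function of the group totals. This connects the problem with the theory of consecutive optimal partitions [1], [3], [7].
- **Exchange with fixed centroids:** Two elements are exchanged, the loss is evaluated at the old centroids, and the centroids are then updated. Rujeerapaiboon et al. [8, Theorem 1] argue in this way for clusters of prescribed sizes. This is the closest earlier argument to the one given here.

The present proof takes the exchange of two elements from this literature. Like [4], it works with the between-groups part of the sum of squares. Its contribution is a choice of origin that makes it unnecessary to calculate the effect of the exchange. Centering data is a commonplace device, but I have not seen it used for this purpose.

Section 2 fixes the notation. Section 3 states the theorem and illustrates the argument. Section 4 compares it with earlier proofs, and Section 5 concludes. Appendix A contains the proof. Appendix B describes the two shortest alternatives known to me and serves only for comparison.

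## 2 MICROAGGREGATION CONCEPTS

Let $S$ be a data set of $n$ real numbers, called *elements*. Different elements may have the same value. For $1\le k\le n$, a *$k$-partition* is a partition of $S$ into groups of at least $k$ elements each. Write $|G|$ for the size of a group $G$ and $m_G$ for its average. The within-groups sum of squares of a partition $p$ is

$$
SSE(p)=\sum_{G\in p}\sum_{x\in G}(x-m_G)^2. \tag{1}
$$

A $k$-partition is *optimal* if it minimizes $SSE$ over all $k$-partitions of $S$.

Subtracting a constant from all the data changes none of the deviations $x-m_G$. It therefore leaves the $SSE$ of every partition unchanged. Also, expanding (1) and using $\sum_{x\in G}x=|G|\,m_G$ gives the familiar formula

$$
SSE(p)=\sum_{x\in S}x^2-\sum_{G\in p}|G|\,m_G^2. \tag{2}
$$

The first sum in (2) does not depend on $p$.

## 3 OPTIMAL UNIVARIATE MICROAGGREGATION

**Definition 1 (Connected group).** *A group $G$ is connected if every data value $z$ with $\min G\le z\le\max G$ occurs in $G$.*

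For distinct data, this is exactly Definition 3 of [4]. The following result is proved in Appendix A.

**Theorem 1.** *Let $p$ be any optimal $k$-partition of a univariate data set. If $G$ and $H$ are different groups of $p$ with $m_G\le m_H$, then $\max G\le\min H$. In particular, all groups of $p$ are connected.*

The idea can be seen in an example.

**Example 1.** Take $k=2$ and the groups $G=\{1,5\}$ and $H=\{2,6,10\}$. Exchanging 5 and 2 moves the averages from $(3,\,6)$ to $(1.5,\,7)$. One squared average decreases and the other increases, so the effect on (2) has to be worked out.

Now subtract 3 from all the data first. The same exchange moves the averages from $(0,\,3)$ to $(-1.5,\,4)$. Both squared averages increase, so $SSE$ decreases.

**Note 1 (Repeated values).** Copies of a value may have to go to different groups. For the data $0,1,1,2$ and $k=2$, the partition $\{\{0,1\},\{1,2\}\}$ has $SSE=1$, whereas $\{\{0,2\},\{1,1\}\}$ and the one-group partition have $SSE=2$. This is why Definition 1 refers to values. Theorem 1 also gives the corresponding statement about elements. List the groups of an optimal partition by nondecreasing average and sort each group internally. The result is an ascending ranking of $S$ in which every group occupies consecutive positions.

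## 4 COMPARISON OF PROOFS

Table 1 lists the steps of each argument. All four use (2) or an equivalent decomposition of the sum of squares. The convexity and fixed-centroid arguments are taken in the shortened univariate forms of Appendix B.

**TABLE 1. Steps Needed to Prove Connectedness**

| Proof | Auxiliary object | Steps besides (2) |
|---|---|---|
| Original [4] | Two parabolas | Nested case analysis for two groups; recursive removal of groups |
| Convexity | A function of the amount transferred between two groups | Two opposite exchanges; strict convexity |
| Fixed centroids | The loss measured from the old centroids | One exchange; an identity for four squares; update of the centroids, by shifting the origin in (2) |
| This paper | None | One exchange; one shift of the origin |

The steps of the new proof are a proper subset of those of the fixed-centroid proof. That proof already needs a shifted form of (2) to justify updating the centroids. Making the shift *before* the exchange removes the intermediate loss, the four-square identity, and the update.

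Equal averages also need no attention. The inequality derived in [8] reads $(m_G-m_H)(x-y)\ge0$ for $x\in G$ and $y\in H$ in one dimension. By itself, it does not exclude groups such as $\{1,4\}$ and $\{2,3\}$, for which one must add that the update is a strict improvement. In Appendix A, the improvement is strict in all cases for the same reason.

The saving over [4] is large. The saving over the arguments of Appendix B is necessarily smaller, since they are already short. The earlier methods also apply to multivariate data or to other losses, which are not treated here.

## 5 CONCLUSIONS

For univariate data and the sum-of-squares loss, connectedness follows from one observation: with a suitable origin, exchanging two misplaced elements moves both group averages away from zero. An exchange preserves the number and sizes of the groups. The same proof therefore applies under any constraints on these alone, including fixed-size microaggregation.

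## APPENDIX A

**Proof (Theorem 1).** Let $m_G\le m_H$, and suppose that $x>y$ for some $x\in G$ and $y\in H$. Shifting all the data changes no $SSE$, so we may assume that $m_G=0\le m_H$.

Exchange $x$ and $y$. All group sizes are preserved, so the result is a $k$-partition. The average of $G$ strictly decreases from zero, and the average of $H$ strictly increases from a nonnegative value. Both squared averages thus strictly increase, and the other groups are untouched. By (2), $SSE$ strictly decreases, contrary to the optimality of $p$. Hence $\max G\le\min H$.

It follows that an element outside any given group is at most that group's minimum or at least its maximum. If its value lies in the range of the group, it equals one of these two extremes, and so occurs in the group. Every group is therefore connected. ∎

## APPENDIX B
## THE FIXED-CENTROID AND CONVEXITY METHODS

**Fixed centroids.** The following is the argument of [8], specialized to one dimension and completed to cover equal averages. Let $a=m_G\le b=m_H$, and let $x\in G$ and $y\in H$ satisfy $x>y$. Exchange $x$ and $y$ to obtain a partition $p'$ with new averages $a'$ and $b'$. Let $Q$ be the sum of squared deviations in $p'$ measured from the old averages. Then

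$$
Q-SSE(p)=(y-a)^2+(x-b)^2-(x-a)^2-(y-b)^2=2(a-b)(x-y)\le0.
$$

Applying (2) to each of the two new groups, with origins $a$ and $b$ respectively, gives

$$
SSE(p')=Q-|G|(a'-a)^2-|H|(b'-b)^2.
$$

Since $a'\ne a$, it follows that $SSE(p')<Q\le SSE(p)$.

**Convexity.** The following specializes the convexity idea of [1], [3], [7]. Let $G$ and $H$ have totals $s$ and $t$, and suppose that $\max G>\min H$ and $\max H>\min G$. Exchanging $\max G$ with $\min H$ changes $s$ by some $d_1<0$. Exchanging $\min G$ with $\max H$ changes it by some $d_2>0$. The function

$$
f(d)=\frac{(s+d)^2}{|G|}+\frac{(t-d)^2}{|H|}
$$

is strictly convex, so $f(0)<\max\{f(d_1),f(d_2)\}$. By (2), at least one of the two exchanges lowers $SSE$.
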